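# Counting the Exemplars Found by Simultaneous Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The row-sparsity regularized program of Elhamifar, Sapiro and Vidal is meant to select a few representatives from $N$ data points. We count the representatives it selects on random data whose clusters need not be separated. We treat the $\ell_{1,2}$ penalty with parameter $\lambda=\alpha\sqrt N$, $\alpha$ fixed, and squared distances in a fixed dimension $p$, where each column may carry a random scale. For any finite mixture of positive Lipschitz densities on convex bodies and any $\alpha>0$, the expected number of representatives is $O(N^{1-c})$ with $c=c(p)>0$. For uniform data on the flat torus, with $p\ge2$, scales uniform on $[1,2]$ and $\alpha$ below a constant, we obtain the exact exponent: the number is $N^{p/(2p+1)}$ up to logarithmic factors. A bounded number of exemplars would encode the same data at a lower cost. On the torus without scales, the exponent is within $4/(p+8)$ of $1/2$ for almost every such $\alpha$. The main tool is a determinant inequality that bounds the number of representatives by the sensitivity of the solution to the positions of the data.

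## 1 Introduction

A set of *representatives*, or *exemplars*, is useful as a summary only if it is much smaller than the data. Elhamifar, Sapiro and Vidal [1] proposed to find one by convex programming, replacing the number of nonzero rows of an assignment matrix by the sum of the $\ell_q$-norms of its rows, with $q\in\{2,\infty\}$. They read the representatives directly from the nonzero rows. The number of these rows is therefore the basic quantity to understand. The experiments in [1] led its authors to expect guarantees for data with no clear partition into clusters.

Earlier results on this question fall into two groups. The first group assumes that the data are separated. The analysis in [1], and its extension to distinct source and target sets [2], covers the two ends of the regularization path and data that split into distant groups. For $q=\infty$, the program is the Lagrangian form of the $K$-medoids linear program, which recovers one exemplar from each of several sufficiently separated balls [3, 4, 5]. These arguments certify a solution that is known in advance.

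The second group bounds the support of solutions to other convex programs over measures. Representer theorems [6] allow one atom per observation, which says nothing here. The nonparametric maximum likelihood estimator of a Gaussian mixture is much sparser than this, both in one dimension [7] and in higher dimensions [8]. Jiang [9] proves polylogarithmic sparsity after the observations are randomly reweighted, using the curvature of the optimal value. These results concern an analytic kernel. The kernel behind exemplar selection has kinks whose locations depend on the solution, and the candidate atoms are the data themselves.

In this paper, we count the representatives of the unmodified program with $q=2$ and squared distances. We show that their expected number is polynomially smaller than $N$ for a broad class of mixtures with arbitrary overlap. For homogeneous data on the torus with random scales, we prove upper and lower bounds that match up to logarithms. To our knowledge, neither a sublinear bound without separation in fixed dimension nor a sharp exponent was known for this program.

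The proofs borrow from Stein's method [10], which identifies the expected support size of the Lasso with its sensitivity to Gaussian noise in the response [11]. Here there is no response to perturb, and no such identity. We replace it by a deterministic inequality, Lemma 4. The lower bound adapts the Fourier method of discrepancy theory, including the device of averaging over radii [12].

## 2 Problem Statement

Given dissimilarities $d_{ij}$, which measure how poorly point $i$ represents point $j$, the program of [1] with $q=2$ is

$$
\min_{\boldsymbol Z}\ \sum_{i,j=1}^N d_{ij}z_{ij}+\lambda\sum_{i=1}^N\|\boldsymbol z_i\|_2
\quad\text{s.t.}\quad z_{ij}\ge0,\quad \sum_{i=1}^N z_{ij}=1\ \ \forall j, \tag{1}
$$

where $\boldsymbol z_i$ is the $i$-th row of $\boldsymbol Z$. The first sum is the *encoding cost*, and point $i$ is a *representative* if $\boldsymbol z_i\neq\boldsymbol 0$. We write $K^-$ and $K^+$ for the smallest and the largest number of representatives in an optimal solution. Small rows are counted, with no thresholding.

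We take $\lambda=\alpha\sqrt N$ with $\alpha>0$ fixed. This is the scaling at which the penalty for a bounded number of representatives has order $N$, like the encoding cost.

The points $x_1,\dots,x_N$ are independent with density $f$ on $\mathbb R^p$ or on the flat torus $\mathbb T^p=\mathbb R^p/\mathbb Z^p$. The dissimilarities are

$$
d_{ij}=g_j\,|x_i-x_j|^2, \tag{2}
$$

where the scales $g_j\in[1,2]$ are i.i.d. and independent of the points. On the torus, $x-y$ denotes the shortest difference. The choice $g_j\equiv1$ gives squared distances, while random scales give asymmetric dissimilarities.

**Remark 1** *No bound on $K^+$ below $N$ holds for all data. For the vertices of a regular $N$-gon with $g_j\equiv1$, averaging an optimal solution over rotations gives an optimal solution with $N$ representatives, for every $\lambda$.*

## 3 Theoretical Analysis

We first show that sampling randomness alone forces the program to compress the data. Throughout, constants may depend on $p$, $\alpha$ and the distribution, and $N$ is large. *With high probability* means with probability $1-O(N^{-2})$.

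**Definition 1** *A density on $\mathbb R^p$ is a regular mixture if it is a finite sum $f=\sum_b f_b\mathbf 1_{\mathcal C_b}$, where each $\mathcal C_b$ is a compact convex set with nonempty interior and $f_b$ is positive and Lipschitz on $\mathcal C_b$.*

The sets may overlap arbitrarily. Examples include uniform distributions on intersecting balls and truncated Gaussian clusters in uniform background noise.

**Theorem 1** *Consider (1) with the dissimilarities (2). Let $f$ be a regular mixture and let the scales have any distribution on $[1,2]$. For every $\alpha>0$,*

$$
\mathbb E K^+\le C\,N^{1-\frac1{10(p+3)}}\log N .
$$

Next, we consider homogeneous data, for which the count can be determined much more precisely.

**Theorem 2** *Consider (1) with the dissimilarities (2), and let the points be uniform on $\mathbb T^p$, $p\ge2$. There is $\alpha_0=\alpha_0(p)>0$ such that the following hold.*

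*(a) If the scales are uniform on $[1,2]$, then for every $\alpha\in(0,\alpha_0)$,*

$$
K^-\ge c\,N^{\frac p{2p+1}}(\log N)^{-2}\ \text{ with high probability},\qquad
\mathbb EK^+\le C\,N^{\frac p{2p+1}}(\log N)^4 .
$$

*(b) If $g_j\equiv1$, then for Lebesgue-almost every $\alpha\in(0,\alpha_0)$,*

$$
K^-\ge c\,N^{\frac12-\frac4{p+8}}(\log N)^{-1}\ \text{ with high probability},\qquad
\mathbb EK^+\le C\,N^{\frac12+\frac4{p+8}} .
$$

In case (a), the exponent is $2/5$ in dimension two and $3/7$ in dimension three. In both cases it tends to $1/2$ as the dimension grows. This many representatives are not needed to describe the data.

**Corollary 1** *In either case of Theorem 2, with high probability there are $O(1)$ data points such that assigning each point to the best of them has a smaller encoding cost than every optimal solution of (1).*

**Remark 2** *We do not claim that the exponents in Theorem 1 and Theorem 2(b) are sharp. The lower bounds are proved only on the torus. Our arguments do not cover $q=\infty$ or unsquared distances.*

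The upper bounds have two ingredients. Moving a data point lets the solution adapt, which lowers the second derivative of the optimal value. Integration by parts limits the total amount of this adaptation (Lemma 3). On the other hand, a solution with many representatives must adapt by a large amount (Lemma 4).

## 4 Proofs

We write $L=\log N$, $\xi=(y,g)$, $\xi_j=(x_j,g_j)$ and $d(x,\xi)=g|x-y|^2$. The law of $\xi_j$ is $P$, the empirical law is $P_N$, and $\|\cdot\|$ applied to a function of $\xi$ is the $L^2(P)$ norm. The symbols $\lesssim$ and $\asymp$ hide constants. In the Euclidean case, all points range over a fixed ball containing the unit neighborhood of the support of $f$. The finite programs below are semialgebraic, so minimizers can be chosen measurably.

### 4.1 Weights and Thresholds

For a nonzero finite measure $w\ge0$ of mass $|w|$, let $u_w(\xi)$ be the solution of

$$
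s_w(u):=\int(u-d(x,\xi))_+\,dw(x)=1,
$$

and put $a_w(x,\xi)=(u_w(\xi)-d(x,\xi))_+$. We call $x$ *active* for $\xi$ if $a_w(x,\xi)>0$. Define

$$
\phi_w(\xi)=\max_u\Big[u-\tfrac12\int(u-d(x,\xi))_+^2\,dw(x)\Big],\qquad
J_N(w)=P_N\phi_w+\tfrac{\alpha^2}2|w| . \tag{3}
$$

The maximum is attained at $u_w(\xi)$. Define $J$ in the same way with $P$ in place of $P_N$.

We use the standard variational form of the norm [13],

$$
\alpha\sqrt N\|\boldsymbol z_i\|_2=\min_{w_i\ge0}\Big[\frac{\|\boldsymbol z_i\|_2^2}{2w_i}+\frac{\alpha^2Nw_i}2\Big].
$$

Minimizing over each column of $\boldsymbol Z$ turns (1) into the minimization of $NJ_N(w)$ over $w=\sum_iw_i\delta_{x_i}$, with $z_{ij}=w_ia_w(x_i,\xi_j)$. The representatives are exactly the atoms of $w$.

The derivative of $J_N$ in $w_i$ is $\frac12(\alpha^2-F_w^N(x_i))$, where $F_w^N(x)=P_N\,a_w(x,\cdot)^2$. Derivatives of $F^N_w$ keep $w$ fixed and are understood through the formulas

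$$
\nabla_x a_w^2=-4g\,a_w\,(x-y),\qquad
\nabla_x^2a_w^2=8g^2(x-y)(x-y)^\top\mathbf 1_{\{a_w>0\}}-4g\,a_wI. \tag{4}
$$

Since $\frac1{2|w|}\le\phi_w\le\max d+\frac1{2|w|}$, every minimizer considered below has mass between two positive constants. We consider only such measures from now on. Then $1/|w|\le u_w\le U$ for a constant $U$, and the active mass is at least $1/U$.

**Lemma 1** *For $u\ge0$, we have $|u-u_w|\asymp|s_w(u)-1|$. If $w^*$ is a reference measure with functions $u^*,a^*$, and $e_w(\xi)=\int a^*(x,\xi)\,d(w-w^*)(x)$, then*

$$
\phi_w-\phi_{w^*}+\tfrac12\int (a^*)^2\,d(w-w^*)\ \asymp\ e_w^2\ \asymp\ (u_w-u^*)^2 . \tag{5}
$$

*Proof.* The function $s_w$ is convex and $|w|$-Lipschitz, with $s_w(0)=0$ and $s_w(u_w)=1$. Hence
$$|u-u_w|/u_w\le|s_w(u)-1|\le|w|\,|u-u_w|.$$
Also $e_w=s_w(u^*)-1$. The left side of (5) is the gain from maximizing the bracket in (3) instead of evaluating it at $u^*$. The bracket is concave, and its derivative $1-s_w$ is $|w|$-Lipschitz. The gain therefore lies between $e_w^2/(2|w|)$ and $|e_w|\,|u_w-u^*|$. ∎

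We next differentiate $\phi_w(\xi)$ for finitely supported $w$. Let $\mathcal I$ be the set of active atoms and $W$ their total mass. Move the weights to $w_i+tc_i$ and the dissimilarities along smooth paths $d_i(t)$. For small $t$, the value of $\phi$ is at most

$$
\phi^{\mathcal I}(t)=\max_u\Big[u-\tfrac12\sum_{i\in \mathcal I}(w_i+tc_i)(u-d_i(t))^2\Big].
$$

Equality holds at $t=0$, and for all small $t$ if no atom has $d_i(0)=u_w$. At $t=0$,

$$
\begin{aligned}
(\phi^{\mathcal I})'&=\sum_{\mathcal I}\big(w_ia_id_i'-\tfrac12c_ia_i^2\big),\\
(\phi^{\mathcal I})''&=\sum_{\mathcal I}\big(w_ia_id_i''-w_id_i'^2+2c_ia_id_i'\big)+\frac1W\Big(\sum_{\mathcal I}(c_ia_i-w_id_i')\Big)^2 .
\end{aligned} \tag{6}
$$

Moving only $y$ leads to the expressions

$$
\nabla\phi_w=2g\int(y-x)\,a_w\,dw,\qquad
\Lambda_w=2pg-4g^2\min_v\int_{\{a_w>0\}}|x-y-v|^2\,dw(x).
$$

Call $w$ *local* if we are in the Euclidean case, or if we are on the torus and $\sqrt{u_w/g}\le0.4$ on the support of $P$. Call two measures *$\eta$-close* if, after removing mass at most $\eta$ from each, they can be coupled with displacements at most $\eta$.

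**Lemma 2** *Let $w,w'$ be local.*

*(i) For every $x$, $P\{|u_w-d(x,\cdot)|\le\eta\}\lesssim\eta$.*

*(ii) If $w$ has finite support, then $\phi_w$ has Lipschitz gradient $\nabla\phi_w$ in $y$, and its Laplacian is $\Lambda_w$ almost everywhere.*

*(iii) If $w,w'$ are $\eta$-close, their functions $u,\phi,\nabla\phi$ differ uniformly by $O(\eta)$. Moreover, $|\Lambda_w-\Lambda_{w'}|\le\beta_{w'}$, where*

$$
\beta_{w'}(\xi)=C\eta+C\,w'\{x:|u_{w'}(\xi)-d(x,\xi)|\le C\eta\},\qquad P\beta_{w'}\lesssim\eta .
$$

*Proof.* On the torus, lift the measures periodically. Fix $g$. The epigraph of $g|y|^2-u_w(y,g)$ is the convex set

$$
\Big\{(y,t):\int\big(2g\langle x,y\rangle-g|x|^2-t\big)_+dw(x)\le1\Big\}.
$$

Thus $y\mapsto u_w(y,g)-g|x-y|^2$ is concave, and it is at least $1/|w|$ at $y=x$. On a ray from $x$, once it has fallen below $1/(2|w|)$, its slope is at most $-c$. Polar coordinates and the boundedness of $f$ give (i).

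By Lemma 1, $u_w$ is Lipschitz in $y$, so the envelope theorem gives the first part of (ii). Ties $u_w=d(x_i,\cdot)$ form a Lebesgue null set by the preceding argument, and (6) gives the second part.

For (iii), we have $|s_w-s_{w'}|\lesssim\eta$ on $[0,U]$, so $|u_w-u_{w'}|\lesssim\eta$ by Lemma 1. The formulas for $\phi$ and $\nabla\phi$ have Lipschitz integrands. If exactly one point of a coupled pair $(x,x')$ is active, then $|u_{w'}-d(x',\xi)|\lesssim\eta$. This gives the bound on $\Lambda$, and (i) bounds $P\beta_{w'}$. ∎

### 4.2 Sensitivity of the Solution

For $w$ supported on the data, let $A=(a_{ij})$ with $a_{ij}=a_w(x_i,\xi_j)$. Its rows are indexed by the atoms of $w$, and its columns by all $N$ points. Let $W_j$ and $\bar x_j$ be the mass and the $w$-centroid of the atoms active for $\xi_j$, lifted near $x_j$ on the torus. For a coordinate $k\le p$, define vectors $b_{jk}$ and $v_{jk}$ by

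$$
(b_{jk})_i=a_{ij}(x_i-\bar x_j)_k,\qquad
(v_{jk})_l=2w_jg_l(x_j-x_l)_k\,\mathbf 1_{\{a_w(x_j,\xi_l)>0\}} .
$$

Let $T_{jk}\in[0,\infty]$ be the least constant such that

$$
(c^\top b_{jk})^2\le T_{jk}\,|A^\top c|^2\qquad\text{for all }c\text{ with }c_j=0, \tag{7}
$$

with $T_{jk}=\infty$ if no finite constant works. The condition $c_j=0$ is vacuous if $j$ is not an atom. The *sensitivity* at $j$ is $T_j=\sum_kT_{jk}$. Since $x_j$ is also a candidate, moving it produces a further term,

$$
R_j=\sum_k\ \inf_{c:\,c_j=0}\Big(|c^\top b_{jk}|+|A^\top c-v_{jk}|^2\Big).
$$

Taking $c=0$ shows that $R_j\lesssim Nw_j^2$.

**Lemma 3** *Fix $j$ and $\kappa\in(0,\infty]$, and let $w$ minimize $J_N$ over measures on the data with $w_j\le\kappa$. Let $\varrho$ be a deterministic Lipschitz function with $0\le\varrho\le f$, and put $\chi=\varrho/f$ and $\zeta=\nabla\varrho/f$. Then $\mathbb ET_j\lesssim N$, and*

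$$
c\,\mathbb E[\chi(x_j)T_j]\le\mathbb E\Big[(\chi\Lambda_w+\zeta\cdot\nabla\phi_w)(\xi_j)-\tfrac N2w_j(\chi\Delta F_w^N+\zeta\cdot\nabla F^N_w)(x_j)+CR_j\Big]. \tag{8}
$$

*The constants do not depend on $\kappa$ or $\varrho$.*

*Proof.* Let $V$ be $N$ times the minimum, viewed as a function of the $k$-th coordinate of $x_j$. It is an infimum, over assignments and weights, of $O(N)$-Lipschitz functions with second derivative at most $O(N)$. Thus $V$ is semiconcave. It has a second-order expansion almost everywhere, and the singular part of its distributional second derivative is nonpositive. Its pointwise derivatives therefore satisfy

$$
\int|V''|\lesssim N,\qquad\int(\varrho V''+\partial_k\varrho\,V')\ge0 . \tag{9}
$$

Move this coordinate by $t$ and the weights by $tc$, where $c$ is supported on the atoms and $c_j=0$. The sum of the functions $\phi^{\mathcal I}$ over all columns, plus the penalty, touches $V$ from above. Its first derivative does not depend on $c$, by optimality of $w$.

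In column $j$, we have $d_i'=2g_j(x_j-x_i)_k$ and $d_i''\le2g_j$. In a column $l\ne j$, only $d_{jl}$ moves. Hence (6) gives, almost surely,

$$
V'=\partial_k\phi_w(\xi_j)-\tfrac N2w_j\partial_kF_w^N(x_j),
$$

$$
V''\le2g_j-4g_j^2\!\!\sum_{i:\,a_{ij}>0}\!\!w_i(x_i-\bar x_j)_k^2-\tfrac N2w_j\partial_k^2F_w^N(x_j)-4g_jc^\top b_{jk}+\sum_l\frac{(A^\top c-v_{jk})_l^2}{W_l}.
$$

Write $c=c^0+c^1$, with both parts vanishing at $j$. The last two terms are at most

$$
8|c^{0\top}b_{jk}|+2U|A^\top c^0-v_{jk}|^2+\big[-4g_jc^{1\top}b_{jk}+2U|A^\top c^1|^2\big].
$$

The infimum of the bracket over $c^1$ is $-2g_j^2T_{jk}/U$. Minimize also over $c^0$, sum over $k$, and apply (9). The first inequality in (9) gives $\mathbb ET_j\lesssim N$, and the second gives (8). ∎

### 4.3 Many Representatives Force a Large Sensitivity

**Lemma 4** *Let the data points be distinct, and let $w$ be an optimal weight measure for (1) that is local and has $K$ atoms. With $\Theta=\sum_jT_j$,*

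$$
K\lesssim\sum_{j=1}^N\log(1+T_j)+\log(N+\Theta). \tag{10}
$$

*Proof.* Assume $\Theta<\infty$. For a small constant $\delta$, some cube of diameter $\delta$ contains a set $S$ of at least $cK$ atoms. Put the origin at its center. Discard the columns for which no point of the cube is active. Call a remaining column *near* if the whole cube is active for it, and *far* otherwise. On the torus, locality lets us lift the cube and all remaining columns to $\mathbb R^p$.

**Far columns.** The function $x\mapsto u_w(\xi_j)-d(x,\xi_j)$ is at least $1/|w|$ at $x_j$. By Jensen's inequality, it is at least $1/W_j\ge1/|w|$ at $\bar x_j$. It is also Lipschitz. So, for small $\delta$, every far column satisfies

$$
j\notin S,\qquad|\bar x_j|\ge2\sqrt p\,\delta .
$$

**Near columns.** For near $j$, both $a_{ij}$ and $(b_{jk})_i$ are polynomials of degree at most three in $x_i$, $i\in S$. The corresponding vectors lie in a space of dimension $O(1)$. Among the near vectors $b_{jk}|_S$, choose a basis of their span with maximal volume. By Cramer's rule, all the others are combinations of this basis with coefficients in $[-1,1]$.

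Delete from $S$ the $O(1)$ indices $j$ used by the basis. Let $n=|S|$, which we may assume positive, and restrict all rows to $S$. For every $c\in\mathbb R^S$, inequality (7) now holds with constant $T_{jk}$ for far columns and with constant $C\Theta$ for near columns.

**Normalization.** Put $X_k=\operatorname{diag}((x_i)_k)_{i\in S}$ and $\bar X_k=\operatorname{diag}((\bar x_j)_k)_j$. The matrix with columns $b_{jk}$ is $X_kA-A\bar X_k$. By (7), the kernel of $A^\top$ is invariant under every $X_k$, and hence under all polynomials in these matrices. The points are distinct, so a nonzero kernel would contain a coordinate vector. This is impossible because a representative has a nonzero row in $A$. We can therefore define

$$
G=(AA^\top)^{-1/2},\qquad Q=GA,\qquad E_k=G(X_kA-A\bar X_k)=GX_kG^{-1}Q-Q\bar X_k .
$$

The rows of $Q$ are orthonormal. A far column of $E_k$ has squared norm at most $T_j$. The near block of $E_k$ has rank $O(1)$ and squared Frobenius norm $O(N\Theta)$. Let $\sigma_1,\dots,\sigma_n$ be the singular values of $E_k$. The Hadamard–Fischer inequality [14], applied to $I+E_k^\top E_k$, gives

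$$
\sum_i\log(1+\sigma_i^2)\le\sum_j\log(1+T_j)+C\log(N+\Theta). \tag{11}
$$

The near block of $Q$ has rank $O(1)$ and operator norm at most one. The far columns of $Q$ thus have total squared norm at least $n-C$. Consequently, for some $k$,

$$
\|Q\bar X_k\|_F^2\ge4\delta^2(n-C). \tag{12}
$$

**Comparison of determinants.** Fix this $k$ and let $Y=Q\bar X_kQ^\top$, a symmetric matrix. Then

$$
GX_kG^{-1}=Y+E_kQ^\top,
$$

and the left side has all its eigenvalues in $[-\delta,\delta]$. Choose a constant $z\ge2\max(1,\delta,\max_j|\bar x_j|)$, so that $\|(Y\pm zI)^{-1}\|_{\rm op}\le1$. Apply Weyl's inequality $|\det(I+M)|\le\prod_i(1+\sigma_i(M))$ [15] to $M=(Y\pm zI)^{-1}E_kQ^\top$, and multiply the two results:

$$
(z^2-\delta^2)^n\le\det(z^2I-Y^2)\prod_i(1+\sigma_i)^2 .
$$

Taking logarithms gives

$$
\|Y\|_F^2\le2n\delta^2+2z^2\sum_i\log(1+\sigma_i).
$$

The rest of $Q\bar X_k$ is $Q\bar X_k(I-Q^\top Q)=-E_k(I-Q^\top Q)$. Its $i$-th singular value is at most $\min(\sigma_i,z)$. Therefore

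$$
\|Q\bar X_k\|_F^2\le\|Y\|_F^2+\sum_i\min(\sigma_i,z)^2\le2n\delta^2+C\sum_i\log(1+\sigma_i).
$$

With (12), this yields $n\le C+C\sum_i\log(1+\sigma_i)$. For any $\theta>0$, we have $\log(1+\sigma)\le\theta+C_\theta\log(1+\sigma^2)$. Choose $\theta$ small and apply (11). ∎

### 4.4 Proof of Theorem 1

Let $\mathcal S$ be the support of $f$, and let $w^*$ minimize $J$ over measures on $\mathcal S$. It exists by weak compactness. Put $F^*(x)=P\,a^*(x,\cdot)^2$. First-order optimality and (5) give

$$
F^*\le\alpha^2\text{ on }\mathcal S,\qquad J(w)-J(w^*)\gtrsim\|u_w-u^*\|^2\quad\text{for }w\text{ on }\mathcal S .
$$

By (4) and Lemma 2(i), $F^*$ has a Lipschitz Hessian.

Set $\varepsilon=N^{-1/(p+3)}$ and $\kappa=\varepsilon^{1/10}$. Let $\hat w$ be an optimal measure with $K^+$ atoms. Let $w^j$ be a minimizer under the additional constraint $w_j\le\kappa$, taking $w^j=\hat w$ whenever $\hat w_j\le\kappa$. Then $\sum_jw^j_j\le|\hat w|$, and $w^j\ne\hat w$ for only $O(1/\kappa)$ indices.

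**Uniform convergence.** Rounding positions and weights produces a deterministic family of $\exp(O(\varepsilon^{-p}L))$ measures that contains an $\varepsilon$-close approximation of every $w$. Round $x$ to an $\varepsilon$-grid as well. Apply Hoeffding's inequality to the rounded functions and to the error bounds supplied by Lemma 2(i) and (iii). Since $\sqrt{\varepsilon^{-p}L/N}\le\varepsilon$, with high probability we have, uniformly in $w$ and $x$,

$$
|(P_N-P)\phi_w|+\sum_{b=0}^2\big|(P_N-P)\nabla_x^b\,a_w(x,\cdot)^2\big|\lesssim\varepsilon . \tag{13}
$$

For deterministic $\chi,\zeta$ as in Lemma 3, the same argument gives

$$
\sup_w|(P_N-P)(\chi\Lambda_w+\zeta\cdot\nabla\phi_w)|\lesssim\varepsilon(1+\|\zeta\|_\infty). \tag{14}
$$

Every ball of radius $\varepsilon/2$ centered in $\mathcal S$ has probability at least $c\varepsilon^p$. So, with high probability, every point of $\mathcal S$ has two data points within distance $\varepsilon$. For each $j$, we can then move $w^*$ onto the data other than $x_j$, changing $J$ by $O(\varepsilon)$. By (13), it follows that $\|u_{w^j}-u^*\|^2\lesssim\varepsilon$.

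The indicators of $a_{w^j}>0$ and $a^*>0$ can differ only where $|u^*-d|\le\varepsilon^{1/3}$ or $|u_{w^j}-u^*|>\varepsilon^{1/3}$. This set has probability $O(\varepsilon^{1/3})$. Hence, uniformly in $j$ and $x$, for a suitable constant $C_1$,

$$
|F^N_{w^j}-F^*|+|\nabla F^N_{w^j}-\nabla F^*|<\tau:=C_1\varepsilon^{1/2},\qquad
|\Delta F^N_{w^j}-\Delta F^*|\lesssim\varepsilon^{1/3}. \tag{15}
$$

**A cutoff.** Let $\mathcal B=\{x\in\mathcal S:|F^*-\alpha^2|\le2\tau,\ \Delta F^*\le-\kappa\}$. Cover it by grid cubes of side $c\kappa$. On a cube that meets $\mathcal B$, some $\partial_k^2F^*$ is at most $-\kappa/(2p)$ throughout. Each segment of the cube in direction $k$ therefore meets $\mathcal B$ in length $O(\sqrt{\tau/\kappa})$. It follows that
$$\operatorname{vol}\mathcal B\lesssim\sqrt{\tau/\kappa}\,/\kappa\lesssim\kappa.$$

Writing $[t]=\min(1,t_+)$, define

$$
\varrho=\Big(\sum_bf_b\Big[\frac{\operatorname{dist}(\cdot,\mathcal C_b^c)}\kappa-1\Big]\Big)\Big(1-\Big[2-\frac{|F^*-\alpha^2|}\tau\Big]\Big[-\frac{\Delta F^*}\kappa-1\Big]\Big).
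$$

Then $0\le\varrho\le f$, $\int(f-\varrho)\lesssim\kappa$ and $\|\zeta\|_\infty\lesssim1/\tau$.

**Summing (8).** Apply Lemma 3 to each $w^j$. We bound the sum of the integrands on the event where (14) and (15) hold. Elsewhere the sum is $O(N/\tau)$, which contributes $o(1)$ to the expectation.

For the first term, Lemma 2(ii) gives $P(\chi\Lambda_w+\zeta\cdot\nabla\phi_w)=0$ for every finitely supported $w$, because $\int\operatorname{div}(\varrho\nabla\phi_w)\,dy=0$. Replacing $w^j$ by $\hat w$ costs $O(1/(\kappa\tau))$ in total. By (14), the first terms sum to $O(N\varepsilon/\tau+1/(\kappa\tau))=O(N\kappa)$.

For the second term, suppose $w^j_j>0$. Optimality gives $F^N_{w^j}(x_j)\ge\alpha^2$, so $|F^*(x_j)-\alpha^2|<\tau$. In particular, $|\zeta(x_j)|\lesssim1/\kappa$.

- If $\chi(x_j)>0$, then $\Delta F^*(x_j)>-2\kappa$.
- If $\zeta(x_j)\ne0$, then the ball $B(x_j,\kappa)$ lies in $\mathcal S$, where $F^*\le\alpha^2$. Taylor's formula with step $\sqrt\tau\le\kappa$ gives $|\nabla F^*(x_j)|\lesssim\sqrt\tau$.

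By (15), the second term is at most $CNw^j_j(\kappa+\varepsilon^{1/3}+\sqrt\tau/\kappa)\lesssim Nw_j^j\kappa$. The third term is $O(N(w^j_j)^2)=O(Nw^j_j\kappa)$.

Let $\mathcal J=\{j:\chi(x_j)<\frac12\text{ or }\hat w_j>\kappa\}$, and let $T_j$ now refer to $\hat w$. We have shown that

$$
\mathbb E\sum_{j\notin\mathcal J}T_j\lesssim N\kappa,\qquad\mathbb E|\mathcal J|\lesssim N\kappa .
$$

Lemma 3 without a cap gives $\mathbb E\Theta\lesssim N^2$, so $\Theta\le N^4$ with high probability. On that event, Lemma 4 gives $K^+\lesssim\sum_{j\notin\mathcal J}T_j+(|\mathcal J|+1)L$. Hence $\mathbb EK^+\lesssim N\kappa L$. ∎

### 4.5 Proof of Theorem 2 and Corollary 1

#### 4.5.1 The Population Solution

Let $\psi_g(x)=g(r_g^2-|x|^2)_+$, where $r_g=rg^{-1/(p+2)}$. The integral of $\psi_g$ does not depend on $g$, and we denote it by $1/m$. Since $\mathbb E_g\int\psi_g^2$ is a constant multiple of $r^{p+4}$, we can choose $r$ to make it equal to $\alpha^2$. We choose $\alpha_0$ so that $r<1/4$ in both cases.

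Let $w^*$ be $m$ times Lebesgue measure. Then $a^*(x,\xi)=\psi_g(x-y)$ and $P\,a^*(x,\cdot)^2=\alpha^2$ for all $x$. With $\nu=w-w^*$, we have $e_w(y,g)=(\psi_g*\nu)(y)$.

Write $\langle n\rangle=1+|n|$ for $n\in\mathbb Z^p$. The Fourier transform of $(r^2-|x|^2)_+^b$ is a constant multiple of $(r/|n|)^{p/2+b}\mathsf J_{p/2+b}(2\pi r|n|)$, where $\mathsf J$ is the Bessel function [16]. It is therefore $O(\langle n\rangle^{-(p+1)/2-b})$. We claim that

$$
\sum_n\langle n\rangle^{-(p+s)}|\hat\nu(n)|^2\lesssim\|e_w\|^2,\qquad s=3\text{ in case (a)},\quad s=8\text{ in case (b)}. \tag{16}
$$

In case (a), $r_g$ has a density bounded below on an interval. The cosine asymptotics of $\mathsf J$, and the fact that its zeros are isolated, give $\mathbb E_g|\hat\psi_g(n)|^2\gtrsim\langle n\rangle^{-(p+3)}$.

In case (b), $\sqrt t\,\mathsf J_{p/2+1}(t)$ is asymptotic, together with its derivative, to a sinusoid. Thus, within any compact subinterval of $(0,\infty)$, the set of $r$ with $|\mathsf J_{p/2+1}(2\pi r\sqrt\ell)|\le\ell^{-3/2}$ has measure $O(\ell^{-5/4})$. These measures are summable over the integers $\ell=|n|^2$. Exclude also the countably many $r$ that give an exact zero. By the Borel–Cantelli lemma, $|\hat\psi_1(n)|^2\gtrsim\langle n\rangle^{-(p+8)}$ for almost every $r$, and hence for almost every $\alpha$. In both cases, Parseval's identity gives (16).

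#### 4.5.2 Rate of Convergence

Set $H=N^{1/(2p+1)}L^{-2/(p+3)}$ in case (a), and $H=(N/L)^{1/(2p+16)}$ in case (b). We show that, with high probability, every optimal $w$ satisfies

$$
\|e_w\|^2+P_Ne_w^2\lesssim H^{-(p+s)} . \tag{17}
$$

The deviation estimates in this step follow from Bernstein's inequality and a union bound over grids of polynomial size. Each family involved is indexed by at most two frequencies or points, and is Lipschitz in the points.

Put $\Gamma(x)=(P_N-P)\psi_g(x-y)^2$. The measure $w^\circ=\frac mN\sum_i\delta_{x_i}$ is feasible, and $\|e_{w^\circ}\|_\infty^2\lesssim L/N$. From $J_N(w)\le J_N(w^\circ)$ and (5),

$$
P_Ne_w^2\lesssim\Big|\int\Gamma\,d(w-w^*)\Big|+\Big|\int\Gamma\,d(w^\circ-w^*)\Big|+\frac LN . \tag{18}
$$

In case (b), it suffices to use $\sup_{x,x'}|(P_N-P)\psi_1(x-y)\psi_1(x'-y)|\lesssim\sqrt{L/N}$. This bounds both $\Gamma$ and $(P_N-P)e_w^2$, and proves (17).

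In case (a), put $H_0=N^{1/(2p+1)}$ and $\epsilon=H_0^{-(p+3)/2}$. Then $\epsilon^2=N^{-1/2}H_0^{-5/2}$, and $\epsilon^2\ge1/N$ because $p\ge2$. Split functions into a low part $\flat$ and a high part $\sharp$, using a smooth Fourier cutoff that equals one for $|n|\le H_0/2$ and zero for $|n|\ge H_0$. The Lipschitz property of $\psi_g$ and the Fourier bounds give

$$
\|\psi_g^\sharp\|_\infty\lesssim H_0^{-1},\quad\|\psi_g^\sharp\|_2\lesssim H_0^{-3/2},\quad\|(\psi_g^2)^\sharp\|_\infty\lesssim1,\quad\|(\psi_g^2)^\sharp\|_2\lesssim H_0^{-5/2}.
$$

Hence $\|\Gamma^\sharp\|_\infty\lesssim L\epsilon^2$. Also, $|\hat\Gamma(n)|\lesssim\sqrt{L/N}\,\langle n\rangle^{-(p+5)/2}$ for $|n|\le H_0$. Cauchy–Schwarz, (16) and the bound $\sum_{|n|\le H_0}\langle n\rangle^{-2}\lesssim LH_0^{p-2}$ now give, for every $w$,

$$
\Big|\int\Gamma\,d\nu\Big|\lesssim L\epsilon\|e_w\|+L\epsilon^2 . \tag{19}
$$

Next, $e_w^\flat$ is a combination of the bounded functions $\langle n\rangle^{(p+3)/2}\hat\psi_g(n)e^{2\pi in\cdot y}$. By (16), its coefficients have $\ell_1$-norm $O(H_0^{p/2}\|e_w\|)$. The function $e_w^\sharp$ is a mixture of translates of $\psi_g^\sharp$ with bounded total variation. Bounding the deviation of each product of these building blocks gives

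$$
\begin{aligned}
|(P_N-P)(e_w^\flat)^2|&\lesssim H_0^p\sqrt{L/N}\,\|e_w\|^2=o(1)\|e_w\|^2,\\
|(P_N-P)e_w^\flat e_w^\sharp|&\lesssim H_0^{p/2-1}\sqrt{L/N}\,\|e_w\|=\sqrt L\,\epsilon\|e_w\|,\\
|(P_N-P)(e_w^\sharp)^2|&\lesssim H_0^{-5/2}\sqrt{L/N}+L/N\lesssim L\epsilon^2 .
\end{aligned}
$$

Together with (18) and (19), these yield $\|e_w\|^2+P_Ne_w^2\lesssim L^2\epsilon^2$, which is (17).

#### 4.5.3 Equidistribution and the Lower Bounds

Assume (17). Let $\omega$ be a smooth even probability density that is positive exactly on the open unit ball, and put $\omega_h=h^{-p}\omega(\cdot/h)$. Since $|\hat\omega(hn)|^2\lesssim(h\langle n\rangle)^{-(p+s)}$, (16) gives

$$
\|w*\omega_h-m\|_2^2\lesssim(Hh)^{-(p+3)}\qquad\text{for }1/H\lesssim h\le1/4 . \tag{20}
$$

Take $h=C/H$ with $C$ large. Then $w*\omega_h$ is positive on at least half of the torus, so $w$ has at least $cH^p$ atoms. **This proves both lower bounds.**

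For the upper bounds we need two discrepancy estimates. For $t\le0.45$, let $\mathcal D(y,t)$ be the maximum of $|\int_{B(y,t)}M(x-y)\,d\nu(x)|$ over monomials $M$ of degree at most two. Then

$$
\sup_{y,t}\mathcal D(y,t)\lesssim H^{-1/2},\qquad\sup_t\int\mathcal D(y,t)^2\,dy\lesssim H^{-(p+1)} . \tag{21}
$$

For the first estimate, sandwich $M\mathbf 1_B$ between two functions that are smooth at scale $h$ and whose integrals differ by $O(h)$. By (16), their $\nu$-integrals are $O((Hh)^{-(p+s)/2})$. Use $w\ge0$ and take $h=H^{-1/2}$.

For the second, (16) gives $\sum_{|n|\le R}|\hat\nu(n)|^2\lesssim(R/H)^{p+3}$ for $1\le R\le H$. For $R\ge H$ and a small constant $c$, we have the pointwise bound $\omega_{c/R}*\omega_{c/R}\lesssim(R/H)^p\,\omega_{1/H}*\omega_{1/H}$. Positivity of $w$ and (20) then give

$$
\sum_{|n|\le R}|\hat\nu(n)|^2\lesssim1+\|w*\omega_{c/R}\|_2^2\lesssim(R/H)^p .
$$

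The Fourier transform of $M\mathbf 1_B$ is $O(\langle n\rangle^{-(p+1)/2})$. Summing over dyadic $R$ proves (21).

In particular, $\|e_w\|_\infty\lesssim H^{-1/2}$. The active radius $t_w=\sqrt{u_w/g}$ satisfies $|t_w-r_g|\lesssim|e_w|$, so $t_w\le1/3$ and $w$ is local.

*Proof of Corollary 1.* We have $z_{ij}\le Uw_i$, and $w(B(y,t))\le Ct^p+o(1)$ by (21). For a small constant $t$, every column therefore places at least half of its probability at distance at least $t$. The encoding cost is at least $Nt^2/2$. A maximal $t/3$-separated subset of the data has $O(1)$ points and encoding cost at most $2Nt^2/9$. ∎

#### 4.5.4 The Upper Bounds

Let $w$ be optimal with $K=K^+$ atoms. Apply Lemma 3 with $\varrho=1$ and no cap. The terms that arise because the data are also candidates satisfy

$$
-\frac N2\sum_jw_j\Delta F_w^N(x_j)=\sum_l\Big(2pg_l-4g_l^2\sum_{j:\,a_{jl}>0}w_j|x_j-x_l|^2\Big)\le\sum_l\Lambda_w(\xi_l).
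$$

Consequently,

$$
c\,\mathbb E\Theta\le\mathbb E\Big[2\sum_j\Lambda_w(\xi_j)+C\sum_jR_j\Big]. \tag{22}
$$

The integrand is always $O(N)$, so it suffices to bound it with high probability. We assume (17).

**The first sum.** By Lemma 2(ii), $P\Lambda_w=0$. Replace the active ball in the definition of $\Lambda_w$ by $B(y,t)$. The resulting expression is nonincreasing in $t$. For $w^*$, it vanishes at $t=r_g$. Its absolute value is therefore $O(|t-r_g|+\mathcal D(y,t))$.

Sandwich $t_w$ between the radii $r_g\pm2^iH^{-(p+1)/2}$, with $i\ge0$ minimal. For each $g$, only $O(L)$ such radii occur. By (17) and (21),

$$
\|\Lambda_w\|^2\lesssim LH^{-(p+1)},\qquad\|\Lambda_w\|_\infty\lesssim H^{-1/2}. \tag{23}
$$

Round the positions and weights of $w$ to obtain an $N^{-3}$-close local measure $w'$. For each $K$, there are only $N^{O(K)}$ possible outcomes. The function $\Lambda^+=\Lambda_{w'}+\beta_{w'}$ satisfies $\Lambda_w\le\Lambda^+\le\Lambda_w+2\beta_{w'}$. We have $P\beta_{w'}\lesssim N^{-3}$ by Lemma 2, and $\|\beta_{w'}\|_\infty\lesssim H^{-1/2}$ by (21). Thus $P\Lambda^+\lesssim N^{-3}$, and $\Lambda^+$ also satisfies (23).

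Apply Bernstein's inequality to every rounded measure, with a union bound over these measures and over $K\le N$. With high probability,

$$
\sum_j\Lambda_w(\xi_j)\le C+CL\sqrt{KNH^{-(p+1)}}+CKLH^{-1/2}. \tag{24}
$$

**The second sum.** We offset the motion of an atom by reweighting its neighbors. Fix unit vectors $o_0,\dots,o_p$ that form a regular simplex, and a small constant $\theta>0$. For an atom $j$, let $h_j$ be the least $h\in\{2^i/H:i\ge0\}$ such that each ball $B(x_j+ho_b,\theta h)$ contains an atom $x_{i_b}$. By (21), $h_j$ exists and is uniformly $o(1)$. None of these atoms is $x_j$.

For each $k$, there are coefficients $\gamma_b=O(1/h_j)$ such that $\sum_b\gamma_b=0$ and $\sum_b\gamma_b(x_{i_b}-x_j)$ is the $k$-th unit vector. In the definition of $R_j$, take $c_{i_b}=-w_j\gamma_b$ and all other entries zero. Both $a_{il}$ and $(b_{jk})_i$ are Lipschitz functions of $x_i$. Hence $|c^\top b_{jk}|\lesssim w_j$, and every entry of $A^\top c-v_{jk}$ is $O(w_j)$.

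If $|u_w(\xi_l)-d_{jl}|>Ch_j$, then $a_w(\cdot,\xi_l)$ is a quadratic polynomial or zero on $B(x_j,2h_j)$. In that case the $l$-th entry is $O(w_jh_j)$.

There are only $O(Nh_j)$ other columns. Indeed, for $h\ge1/H$, (17) allows at most $CNH^{-(p+3)}h^{-2}\lesssim Nh$ columns with $|u_w-u^*|>h$. Chernoff's bound on a grid shows that, with high probability, at most $O(Nh)$ columns have $|u^*-d(x,\cdot)|\le(C+1)h$, simultaneously for all $x$ and all our values of $h$. Therefore

$$
R_j\lesssim w_j+Nw_j^2h_j .
$$

It remains to show that little squared weight lies next to large holes. Fix one of the scales $h$. Put $\mu=w*\omega_{\theta h/2}$, and let $\Omega$ be the union of the balls $B(x_j,\theta h/2)$ with $h_j>h$. Each such atom is within distance $h$ of the center of an empty ball of radius $\theta h$. Thus, for every $y\in\Omega$, the function $\mu$ vanishes on a fixed fraction of $B(y,3h)$. By Fubini's theorem,
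$$\operatorname{vol}\Omega\lesssim\operatorname{vol}\{\mu=0\}\lesssim\|\mu-m\|_2^2.$$
By (20),

$$
\sum_{j:\,h_j>h}w_j^2\lesssim h^p\int_\Omega\mu^2\lesssim h^p\|\mu-m\|_2^2\lesssim h^p(Hh)^{-(p+3)} .
$$

Similarly, $\sum_jw_j^2\lesssim H^{-p}\|w*\omega_{1/H}\|_2^2\lesssim H^{-p}$. Summing over the dyadic scales gives $\sum_jw_j^2h_j\lesssim H^{-(p+1)}$, and so

$$
\sum_jR_j\lesssim1+NH^{-(p+1)} . \tag{25}
$$

**Conclusion.** Since $w$ is local with high probability, Lemma 4 gives $\mathbb EK\lesssim\mathbb E\Theta+L$. Combining (22), (24), (25) and Jensen's inequality,

$$
\mathbb EK\lesssim L+NH^{-(p+1)}+L\sqrt{NH^{-(p+1)}\,\mathbb EK}+LH^{-1/2}\,\mathbb EK .
$$

As $LH^{-1/2}\to0$, we obtain $\mathbb EK\lesssim L^2NH^{-(p+1)}$. In case (a), this is at most $N^{p/(2p+1)}L^4$. In case (b), it is at most $N^{1/2+7/(2p+16)}L^3\lesssim N^{1/2+4/(p+8)}$. ∎
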